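\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\X}{\bm X}
\newcommand{\tX}{\widetilde{\bm X}}
\newcommand{\Sg}{\bm\Sigma}
\newcommand{\B}{\mathtt{B}}
\newcommand{\V}{\mathtt{V}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bf Kernel regression in high dimensions:\\
A short analysis via a sampling inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the risk bound of Liu, Liao and Suykens
for kernel ridge regression when the sample size $n$ is proportional to the
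dimension $d$. The proof starts from the fact that a function of unit RKHS
norm has variance $O(1/d)$. This yields a sampling inequality that controls
both the bias and the variance, for inner-product and radial kernels alike.
We use neither the spectral-norm linearization of the kernel matrix nor any
operator concentration inequality, and we remove the capacity condition and
the logarithmic factor in the bias. The argument also exposes a term
$\sigma^2/n$ that the original statement omits. This term is absorbed by the
others in the non-degenerate setting, and we show by example that the
original statement can fail without it.
\end{abstract}

\section{Introduction}

In high dimensions, kernel ridge regression (KRR) is regularized both by its
ridge parameter $\lambda$ and by the curvature of its kernel \cite{LR20}.
Liu, Liao and Suykens \cite{LLS21} combine the two effects in one bound. They
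assume $n\asymp d$, a source condition of order $r\in(0,1]$ and a capacity
condition of order $\eta\in[0,1]$, and take $\lambda=\bar c\,n^{-\vartheta}$
with $0\le\vartheta\le 1/(1+\eta)$. Their main theorem states that, for
$0<\delta<1/2$ and $d$ large enough, with probability at least
$1-2\delta-d^{-2}$,
\begin{equation}\label{eq:LLS}
\E_{y|\bm x}\|f_{\bm z,\lambda}-f_\rho\|_2^2
\lesssim n^{-2\vartheta r}\log^4(2/\delta)+\V_1+\V_2 .
\end{equation}
Here $\V_1$ is a spectral functional of the data and $\V_2$ is a residual,
both defined in \eqref{eq:V12}.

The proof in \cite{LLS21} consists of two unrelated arguments. The bias is
handled by operator Bernstein inequalities, resolvent expansions and operator
interpolation inequalities. The variance is handled by a quantitative form of
El Karoui's theorem on kernel random matrices \cite{EK10,LR20}, with a
separate computation for radial kernels. In this paper both rest on one
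estimate: with high probability, every $f$ in the RKHS $\cH$ satisfies
\[
\|f\|_2^2\lesssim \frac1n\sum_{i=1}^n f(\bm x_i)^2+\frac1n\|f\|_{\cH}^2 .
\]
Such an estimate is usually obtained from concentration of the empirical
covariance operator. Here the functions in $\cH$ are nearly constant, so it is
enough to control the empirical \emph{mean}. Our findings are as follows.
\begin{itemize}
\item For $\bar c>0$, the case treated by the proof in \cite{LLS21}, the only
probabilistic tools needed are the inequalities of Markov and Chebyshev and a
classical moment bound for scalar quadratic forms.
\item The bias is $O(n^{-2\vartheta r})$ for all $\vartheta\in[0,1]$ and
$r\in(0,1]$, with no capacity condition and no logarithm.
\item The variance is $O(\V_1+\V_2+\sigma^2/n)$. This gives \eqref{eq:LLS}
whenever the linear part of the kernel does not degenerate, and also whenever
$2\vartheta r\le1$. Without any such restriction \eqref{eq:LLS} is false, and
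$\sigma^2/n$ is the missing term.
\item One further lemma extends the result to kernel interpolation,
$\bar c=0$.
\end{itemize}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states the
results, relates them to earlier work and describes the proof.
Section~\ref{sec:disc} discusses the term $\sigma^2/n$, and
Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Problem Settings and Preliminaries}\label{sec:pre}

Throughout, $c\le d/n\le C$ for fixed $c,C>0$. The constants in $\lesssim$,
$\gtrsim$ and $O(\cdot)$ depend only on the fixed quantities in the
assumptions, and never on $n$, $d$ or $\delta$. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the spectral and
Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.
For a function $f$ of the input $\bm x$ we put
\[
\|f\|_q:=\|f(\bm x)\|_q,\qquad \bar f:=\E f(\bm x),\qquad
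f(\X):=(f(\bm x_i))_{i\le n},\qquad \|f\|_{\X}^2:=|f(\X)|^2/n .
\]

\subsection{Kernel Ridge Regression Estimator}

The pairs $(\bm x_i,y_i)\in\mathcal X\times\mathbb R$, with
$\mathcal X\subseteq\mathbb R^d$, are i.i.d., and
$f_\rho(\bm x):=\E[y\mid\bm x]$. The matrix $\X$ has rows $\bm x_i^\top$, and
$\bm x,\bm x'$ denote fresh independent inputs. Let
$\Sg:=\E\bm x\bm x^\top$ and $\tau:=\tr(\Sg)/d>0$. For a positive definite
kernel $k$ on $\mathcal X$ with kernel matrix $\bm K$, set
\[
\bm G:=(\bm K+n\lambda\bm I)^{-1},\qquad
A\bm v:=\sum_{i=1}^n(\bm G\bm v)_i\,k(\cdot,\bm x_i)
=k(\cdot,\X)^\top\bm G\bm v .
\]
The KRR estimator is $f_{\bm z,\lambda}=A\bm y$.

As in \cite{LLS21}, the kernel is either $h(\bm x^\top\bm x'/d)$ or
$h(|\bm x-\bm x'|^2/d)$. We write both as $k=h(s_0+s)$, where $s$ is the
centered variable in Table~\ref{tab}. We assume that $h,h',h''$ are bounded
by a constant within a fixed distance of $s_0$, that
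$k(\bm x,\bm x)\le\kappa^2$ on $\mathcal X$ for a constant $\kappa$, and that
the parameters $\alpha,\beta,\gamma$ are non-negative and bounded.

\begin{table}[h]
\centering
\caption{The two kernel classes, with $\alpha,\beta,\gamma$ as in
\cite{EK10,LLS21}.}\label{tab}
\smallskip
\begin{tabular}{ccc}
\toprule
& inner-product & radial\\
\midrule
$s_0$ & $0$ & $2\tau$\\
$s$ & $\bm x^\top\bm x'/d$ & $|\bm x-\bm x'|^2/d-2\tau$\\
$\alpha$ & $h(0)+h''(0)\tr(\Sg^2)/(2d^2)$
 & $h(2\tau)+2h''(2\tau)\tr(\Sg^2)/d^2$\\
$\beta$ & $h'(0)$ & $-2h'(2\tau)$\\
$\gamma$ & $h(\tau)-h(0)-\tau h'(0)$ & $h(0)+2\tau h'(2\tau)-h(2\tau)$\\
\bottomrule
\end{tabular}
\end{table}

We take $\lambda=\bar c\,n^{-\vartheta}$ with $0\le\vartheta\le1$ and a fixed
$\bar c\in(0,1]$, and put $b:=n\lambda+\gamma$. Since $\bm K\succeq0$,
$n\lambda\ge\bar c$ and $\gamma\lesssim1$,
\begin{equation}\label{eq:G}
\|\bm G\|_{\op}\lesssim\frac1{1+b}.
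\end{equation}
This is the only place where $\bar c>0$ is used.

\subsection{Background on RKHS}

Let $\cH$ be the RKHS of $k$, and let $L_Kg:=\E[g(\bm x)k(\cdot,\bm x)]$. The
operator $L_K$ is compact and positive semidefinite on $L^2$, and it maps
$L^2$ into $\cH$. By the reproducing property, for $f\in\cH$ and $g\in L^2$,
\begin{equation}\label{eq:adj}
\langle f,L_Kg\rangle_{\cH}=\E[f(\bm x)g(\bm x)],\qquad
\|L_Kg\|_{\cH}^2=\E[k(\bm x,\bm x')g(\bm x)g(\bm x')].
\end{equation}
In particular, if $f$ lies in the span of the eigenfunctions of $L_K$ with
eigenvalues above $t>0$, then $f\in\cH$ and $\|f\|_{\cH}^2\le\|f\|_2^2/t$.

\section{Main Results}\label{sec:main}

\subsection{Basic result}

The following assumptions are those of \cite{LLS21}.

\begin{assumption}[Realizability]\label{as:H}
$f_\rho\in\cH$ and $\|f_\rho\|_{\cH}\lesssim1$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
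$\E[(y-f_\rho(\bm x))^2\mid\bm x]\le\sigma^2$ almost surely, for a constant
$\sigma$.
\end{assumption}

\begin{assumption}[Moments]\label{as:mom}
$\bm x=\Sg^{1/2}\bm t$, where $\|\Sg\|_{\op}\lesssim1$ and $\bm t$ has i.i.d.\
entries with mean zero, variance one and $\E|t_j|^{8+m}\lesssim1$, for a
fixed $m>0$.
\end{assumption}

Let $\theta:=\frac12-\frac2{8+m}$,
$\tX:=\beta\X\X^\top/d+\alpha\bm1\bm1^\top$ and
$\cN^b_{\tX}:=\tr[(\tX+b\bm I)^{-2}\tX]$. For any $\varepsilon>0$, the
variance terms in \eqref{eq:LLS} are
\begin{equation}\label{eq:V12}
\V_1:=\frac{\sigma^2\beta}{d}\,\cN^b_{\tX},\qquad
\V_2:=\frac{\sigma^2}{b^2}\times
\begin{cases}
d^{1-4\theta}\log^{2+4\varepsilon}d&\text{(inner-product)},\\
d^{-2\theta}\log^{1+\varepsilon}d&\text{(radial)}.
\end{cases}
\end{equation}
About $\V_2$ we use only that $\V_2\ge\sigma^2d^{-2\theta}/(1+b)^2$ for
$d\ge3$. This holds in both cases because $\theta<1/2$.

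\begin{theorem}[Basic result]\label{thm:basic}
Under Assumptions~\ref{as:H}--\ref{as:mom}, let $0\le\vartheta\le1$ and
$0<\delta<1/2$. For $d$ large enough, with probability at least $1-2\delta$
over $\X$,
\[
\E_{y|\bm x}\|f_{\bm z,\lambda}-f_\rho\|_2^2
\lesssim n^{-\vartheta}+\V_1+\V_2 .
\]
\end{theorem}

\noindent{\bf Remark:} This contains the basic theorem of \cite{LLS21}, which
requires $\vartheta\le1/2$ and has a factor $\log^4(2/\delta)$ in the first
term.

\subsection{Refined result}

\begin{assumption}[Source condition]\label{as:src}
$f_\rho=L_K^rg_\rho$ with $\|g_\rho\|_2\le R$, for constants $r\in(0,1]$
and $R$.
\end{assumption}

Assumption~\ref{as:H} implies this condition with $r=1/2$. The refined
theorem of \cite{LLS21} also assumes the capacity condition
\begin{equation}\label{eq:cap}
\tr[(L_K+tI)^{-1}L_K]\le Q^2t^{-\eta}\quad\text{for all }t>0,
\end{equation}
which we do not need. Put $\nu:=\min\{m/8,1\}$ and
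$\chi:=\min\{\nu r/2,\,1-2\theta\}>0$.

\begin{theorem}[Refined result]\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:src}, let $0\le\vartheta\le1$ and
let $d$ be large enough. With probability $1-O(d^{-\chi})$ over $\X$,
\begin{equation}\label{eq:main}
\E_{y|\bm x}\|f_{\bm z,\lambda}-f_\rho\|_2^2
\lesssim n^{-2\vartheta r}+\V_1+\V_2+\frac{\sigma^2}{n}.
\end{equation}
The term $\sigma^2/n$ can be deleted in each of the following cases:
\begin{itemize}
\item[(a)] $2\vartheta r\le1$;
\item[(b)] the linear part of the kernel is non-degenerate, that is,
$\beta\tau\gtrsim1$;
\item[(c)] $k$ is an inner-product kernel with $h(0)=0$.
\end{itemize}
\end{theorem}

\noindent{\bf Remark:} The failure probability is at most $2\delta$ once
$d\gtrsim\delta^{-1/\chi}$, and $\log(2/\delta)>1$. So each of (a)--(c) gives
\eqref{eq:LLS}, for every $\eta$. In \cite{LLS21} the threshold on $d$ also
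depends polynomially on $1/\delta$, with a smaller exponent. Their refined
bound is displayed with $\le$, which we read as $\lesssim$ in accordance with
its proof. Theorem~\ref{thm:basic} is case (a) with $r=1/2$.

\medskip
The bias estimate in \cite{LLS21} carries a negative power of $\bar c$, so it
does not extend to $\bar c=0$. Ours does, when the curvature of the kernel
takes the place of the ridge.

\begin{proposition}[Interpolation]\label{prop:interp}
Let $h$ be a fixed continuous function that defines a positive definite kernel
on $\mathbb R^d$ for every $d$, and suppose $\gamma\gtrsim1$. Then
Theorems~\ref{thm:basic} and~\ref{thm:main} hold for all $\bar c\in[0,1]$,
with constants independent of $\bar c$.
\end{proposition}

\subsection{Related work}

{\bf Linearization of kernel matrices:} The entrywise Taylor expansion of $k$
is due to El Karoui \cite{EK10}. Liang and Rakhlin \cite{LR20} turned his
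spectral-norm approximation into a variance bound and introduced the
functional $\V_1$. Both \cite{LLS21} and its extension to covariate shift
\cite{CLSC24} follow that route. We expand only to first order, and only under
the population measure.

\smallskip\noindent
{\bf General risk bounds:} Mourtada and Rosasco \cite{MR22} give an elementary
analysis of ridge regression. It holds in expectation for well-specified
models, and its bias bound does not improve beyond $r=1/2$. Separating a few
leading directions from the rest in the variance is an idea from
\cite{BLLT20,TB23}, developed for kernels by Barzilai and Shamir \cite{BS24}
under pointwise conditions on the eigenfunctions. We use it with one leading
direction, the constants. Zhou et al.\ \cite{ZLCL26} obtain exact orders in
probability under conditions on the eigenvalues, with $n\lambda\to\infty$. That
all eigenvalues of $L_K$ but one are $O(1/d)$ is known from explicit spectra,
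for instance on the sphere \cite{GMMM21} and for product kernels
\cite{ZLCL26}. Lemma~\ref{lem:poinc} is a version of this fact that requires
no diagonalization.

\smallskip\noindent
{\bf Sampling inequalities:} Deriving error bounds for regularized least
squares from a sampling inequality is standard in scattered data approximation
\cite{WR05}. Our treatment of smooth targets is the duality, or ``doubling'',
argument of that field \cite{Sch99}. Integrability beyond $L^2$ was used to
handle unbounded targets in \cite{ZLLL23}. Our contribution is the observation
that, when $n\asymp d$, a sampling inequality at scale $1/n$ has a proof of a
few lines and leads directly to Theorem~\ref{thm:main}.

\subsection{Proof framework}

Given $\X$, the entries of $\bm\epsilon:=\bm y-f_\rho(\X)$ are independent and
centered. Hence the expected excess risk equals $\B+\V$, where
\begin{equation}\label{eq:BV}
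\B:=\|f_\rho-Af_\rho(\X)\|_2^2,\qquad
\V:=\E_{y|\bm x}\|A\bm\epsilon\|_2^2
\le\sigma^2\,\E_{\bm x}|\bm G\,k(\bm x,\X)|^2 .
\end{equation}
The last step is an equality if the conditional noise variance is exactly
$\sigma^2$. The proof is built on two lemmas, both valid under
Assumption~\ref{as:mom}.

\begin{lemma}[Functions in $\cH$ are nearly constant]\label{lem:poinc}
For all $f\in\cH$,
\[
\|f-\bar f\|_2^2\lesssim d^{-1}\|f\|_{\cH}^2,\qquad
\|f-\bar f\|_4^4\lesssim d^{-1-\nu}\|f\|_{\cH}^4 .
\]
\end{lemma}

\begin{lemma}[Sampling inequality]\label{lem:samp}
With probability $1-O(1/d)$,
\begin{equation}\label{eq:samp}
\|f\|_2^2\lesssim\|f\|_{\X}^2+n^{-1}\|f\|_{\cH}^2
\qquad\text{for all }f\in\cH .
\end{equation}
\end{lemma}

For any $\bm v\in\mathbb R^n$ we have
$\|A\bm v\|_{\X}^2=|\bm K\bm G\bm v|^2/n\le|\bm v|^2/n$ and
$\|A\bm v\|_{\cH}^2=\bm v^\top\bm G\bm K\bm G\bm v\le\|\bm G\|_{\op}|\bm v|^2$.
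So \eqref{eq:G} and \eqref{eq:samp} show that the estimator is stable:
\begin{equation}\label{eq:stab}
\|A\bm v\|_2^2\lesssim|\bm v|^2/n\qquad\text{for all }\bm v\in\mathbb R^n .
\end{equation}
For the bias, stability handles the rough part of $f_\rho$, and duality handles
the smooth part (Appendix~\ref{app:bias}). For the variance, stability handles
the mean of $k(\bm x,\X)$, and \eqref{eq:G} handles its fluctuation
(Appendix~\ref{app:var}). The resulting variance bound is explicit, and we
finish by bounding $\V_1$ \emph{from below}. This is why $\bm K$ never has to
be compared with $\tX$.

\section{Discussion on Error Bounds}\label{sec:disc}

The term $\sigma^2/n$ is the cost of estimating an intercept. In
\cite[Appendix~E]{LLS21} it receives a spurious factor $1/d$ for inner-product
kernels, and it is dropped in the last step for radial kernels. It is
nevertheless present in the risk.

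\begin{proposition}\label{prop:lower}
Let Assumption~\ref{as:mom} hold, and let the conditional noise variance equal
$\sigma^2>0$.
\begin{itemize}
\item[(i)] If $|h(s_0)|\gtrsim1$, then $\V\gtrsim\sigma^2/n$ with probability
$1-O(1/n)$.
\item[(ii)] There are examples with $\alpha,\beta,\gamma>0$ that satisfy
Assumptions~\ref{as:H}--\ref{as:src}, condition \eqref{eq:cap} with $Q^2=5$,
and $\vartheta\le1/(1+\eta)$, in which \eqref{eq:LLS} fails with probability
tending to one.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. By (ii), some correction to
\eqref{eq:LLS} is unavoidable. By (i), ours loses nothing when
$|h(s_0)|\gtrsim1$. Indeed, if \eqref{eq:LLS} is valid for a given kernel,
design and $\lambda$ under all admissible noise laws, then its right-hand side
is $\gtrsim\sigma^2/n$, and so it dominates that of \eqref{eq:main}. This
covers the polynomial, exponential and Gaussian kernels listed in
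\cite[Appendix~A]{LLS21}. The remaining example there, the linear kernel,
falls under case (c).

\section{Conclusion}\label{sec:concl}

When $n\asymp d$, a smooth inner-product or radial kernel generates an RKHS
whose unit ball lies within $O(d^{-1/2})$ of the constants in $L^2$. This fact
and elementary moment computations give the risk bound of \cite{LLS21} with
fewer assumptions and for a wider range of $\lambda$. They also identify the
correction that the bound needs in degenerate cases.

\appendix
\bigskip
\noindent Appendices~\ref{app:samp}--\ref{app:var} contain the proof of
Theorem~\ref{thm:main}. Appendices~\ref{app:interp} and~\ref{app:lower} prove
the two propositions, which that proof does not use.

\section{Proofs of Lemmas~\ref{lem:poinc} and~\ref{lem:samp}}\label{app:samp}

We use Whittle's inequality (\cite{Whi60}; see also
\cite[Lemma~B.26]{BaiS10}). If $p\ge2$ and $\bm\xi$ has independent entries
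with mean zero, variance one and $\E|\xi_j|^{2p}\le M_0$, then every
deterministic matrix $\bm M$ satisfies
\begin{equation}\label{eq:quad}
\|\bm\xi^\top\bm M\bm\xi-\tr\bm M\|_p\le C(p,M_0)\,\|\bm M\|_F .
\end{equation}
Assumption~\ref{as:mom} allows $p:=4+4\nu\in(4,8]$. For both kernel classes,
$s$ is a centered quadratic form in $(\bm t,\bm t')$ whose matrix has
Frobenius norm at most $2\|\Sg\|_F/d$. Since
$\|\Sg\|_F^2\le\|\Sg\|_{\op}\,d\tau$ and $\tau\le\|\Sg\|_{\op}$,
\begin{equation}\label{eq:s}
\|s\|_p^2\lesssim\tau/d\lesssim1/d .
\end{equation}
Write $k(\bm x,\bm x')=h(s_0)+h'(s_0)s+\Delta$. Then
$|\Delta|\lesssim\min\{s^2,|s|\}$: this is Taylor's theorem when $|s|$ is
below a fixed constant, and it follows from $|k|\le\kappa^2$ otherwise. In
particular $\Delta^2\lesssim s^4$ and $\Delta^4\lesssim|s|^p$. As
$|h'(s_0)|\le\beta$, we obtain
\begin{equation}\label{eq:Delta}
\|\Delta\|_2\lesssim d^{-1},\qquad \|\Delta\|_4^2\lesssim d^{-1-\nu},\qquad
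\|k-h(s_0)\|_2^2\lesssim\beta^2\tau/d+d^{-2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:poinc}]
Let $q\in\{2,4\}$ and $q':=q/(q-1)$, and let $g$ be bounded with $\bar g=0$.
For both kernel classes, $k$ equals $\beta\bm x^\top\bm x'/d+\Delta$ plus terms
that depend on at most one of $\bm x,\bm x'$. Those terms integrate to zero
against $g(\bm x)g(\bm x')$. By \eqref{eq:adj} and H\"older's inequality,
\[
\|L_Kg\|_{\cH}^2=\frac\beta d\,\big|\E[g(\bm x)\bm x]\big|^2
+\E[\Delta\,g(\bm x)g(\bm x')]
\lesssim\big(d^{-1}+\|\Delta\|_q\big)\|g\|_{q'}^2 .
\]
For the first term we used $\|\bm v^\top\bm x\|_4\lesssim1$ for unit vectors
$\bm v$, which follows from \eqref{eq:quad}.

Now let $g$ be $(f-\bar f)^{q-1}$ minus its mean. It is bounded because
$|f|\le\kappa\|f\|_{\cH}$, and $\|g\|_{q'}\le2\|f-\bar f\|_q^{q-1}$. Moreover,
$\|f-\bar f\|_q^q=\E[fg]\le\|f\|_{\cH}\|L_Kg\|_{\cH}$ by \eqref{eq:adj}. Hence
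\[
\|f-\bar f\|_q^2\lesssim\big(d^{-1}+\|\Delta\|_q\big)\|f\|_{\cH}^2,
\]
and \eqref{eq:Delta} gives both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:samp}]
The elements $\phi_i:=k(\cdot,\bm x_i)-L_K1$ of $\cH$ are independent and
centered, with $\|\phi_i\|_{\cH}\le2\kappa$ and
$\langle f,\phi_i\rangle_{\cH}=f(\bm x_i)-\bar f$. Applying
Lemma~\ref{lem:poinc} to $f=\phi_2$, conditionally on $\bm x_2$, gives
$\E\langle\phi_1,\phi_2\rangle_{\cH}^2\lesssim1/d$. Therefore
\[
\E\Big(\sum_{i\ne j}\langle\phi_i,\phi_j\rangle_{\cH}\Big)^2
=2n(n-1)\,\E\langle\phi_1,\phi_2\rangle_{\cH}^2\lesssim n^2/d .
\]
With probability $1-O(1/d)$ this sum is at most $n$, and then
$\|\sum_i\phi_i\|_{\cH}^2\le(4\kappa^2+1)n$. On that event, every $f\in\cH$
satisfies
\[
|\bar f|\le\Big|\frac1n\sum_if(\bm x_i)\Big|
+\frac1n\Big|\Big\langle f,\sum_i\phi_i\Big\rangle_{\cH}\Big|
\lesssim\|f\|_{\X}+n^{-1/2}\|f\|_{\cH}.
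\]
Since $\|f\|_2^2=\bar f^{\,2}+\|f-\bar f\|_2^2$ and $n\asymp d$,
Lemma~\ref{lem:poinc} completes the proof.
\end{proof}

\section{Proof for the bias}\label{app:bias}

We show that $\B\lesssim n^{-2\vartheta r}$ with probability
$1-O(d^{-\nu r/2})$. Let $\mu:=n^{-\vartheta}$, so that
$\mu\ge\max\{\lambda,1/n\}$.

\smallskip\noindent{\bf Smooth targets.} Suppose that \eqref{eq:samp} holds.
Let $f=L_Kw$, $e:=f-Af(\X)$ and $\bm a:=\bm Gf(\X)$. Then
$f=e+\sum_ia_ik(\cdot,\bm x_i)$ and $e(\X)=n\lambda\bm a$, so \eqref{eq:adj}
gives
\[
\E[we]=\langle f,e\rangle_{\cH}=\|e\|_{\cH}^2+n\lambda|\bm a|^2 .
\]
By \eqref{eq:samp},
$\|e\|_2^2\lesssim\lambda\cdot n\lambda|\bm a|^2+n^{-1}\|e\|_{\cH}^2
\le\mu\,\E[we]$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:smooth}
\|f-Af(\X)\|_2\lesssim\mu\|w\|_2 .
\end{equation}

\noindent{\bf General targets.} Let $\omega:=d^{-\nu/4}$. Split
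$f_\rho=f_1+f_2+f_3$ according to whether the eigenvalue of $L_K$ lies in
$(\mu,\infty)$, $(\omega\mu,\mu]$ or $[0,\omega\mu]$. By
Assumption~\ref{as:src}, $f_1=L_Kw$ with $\|w\|_2\le R\mu^{r-1}$, and
\[
\|f_2\|_2\le R\mu^r,\qquad
\|f_2\|_{\cH}^2\le\frac{R^2\mu^{2r}}{\omega\mu}\le\frac{R^2\mu^{2r}n}{\omega},
\qquad \|f_3\|_2\le R(\omega\mu)^r .
\]
Apply \eqref{eq:smooth} to $f_1$, and \eqref{eq:stab} to $f_2(\X)$ and
$f_3(\X)$. On the event \eqref{eq:samp}, this gives
\[
\B\lesssim\mu^{2r}+\|f_2\|_{\X}^2+\|f_3\|_{\X}^2 .
\]
We have $\E\|f_2\|_{\X}^2\le R^2\mu^{2r}$, and by Lemma~\ref{lem:poinc},
\[
\Var\|f_2\|_{\X}^2\le\frac{\|f_2\|_4^4}{n}
\lesssim\frac{\mu^{4r}}n\Big(1+\frac{n^2}{d^{1+\nu}\omega^2}\Big)
\lesssim\mu^{4r}d^{-\nu/2}.
\]
Also $\E\|f_3\|_{\X}^2\le R^2\mu^{2r}d^{-\nu r/2}$. By the inequalities of
Chebyshev and Markov, respectively, both squared empirical norms are
$O(\mu^{2r})$ with probability $1-O(d^{-\nu r/2})$. \qed

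\section{Proof for the variance}\label{app:var}

{\bf An explicit upper bound.} Let $\bar{\bm k}:=\E_{\bm x}k(\bm x,\X)$,
$u(\bm x'):=\Var_{\bm x}k(\bm x,\bm x')$ and $U:=\sum_iu(\bm x_i)$. Splitting
$k(\bm x,\X)$ into its mean and its fluctuation in \eqref{eq:BV} gives
\begin{equation}\label{eq:split}
\V\le\sigma^2|\bm G\bar{\bm k}|^2+\sigma^2\|\bm G\|_{\op}^2\,U .
\end{equation}
For every $\bm v$, the number $\bm v^\top\bm G\bar{\bm k}$ is the mean of the
function $A\bm v$. So \eqref{eq:stab} gives
$|\bm G\bar{\bm k}|^2\lesssim1/n$.

Next, $\E U\le n\|k-h(s_0)\|_2^2\lesssim\beta^2\tau+1/d$ by \eqref{eq:Delta}.
Lemma~\ref{lem:poinc}, applied to $k(\cdot,\bm x')$, gives
$0\le u\lesssim1/d$, and hence $\Var U\lesssim\E U/d$. By Chebyshev's
inequality,
\[
\Pr\big(U>2\E U+d^{-2\theta}\big)
\lesssim\frac{\E U/d}{(\E U+d^{-2\theta})^2}\le d^{2\theta-1}.
\]
Together with \eqref{eq:G}, this shows that with probability
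$1-O(d^{2\theta-1})$,
\begin{equation}\label{eq:Vup}
\V\lesssim\frac{\sigma^2}n+\frac{\sigma^2\beta^2\tau}{(1+b)^2}+\V_2 .
\end{equation}

\noindent{\bf A lower bound on $\V_1$.} Let $\bm W:=\X\X^\top/d$. By
\eqref{eq:quad} and $\|\Sg\|_F\le d\tau$, we have $\|W_{ii}\|_4\lesssim\tau$.
By \eqref{eq:s}, $\|W_{ij}\|_4^2\lesssim\tau/d$ for $i\ne j$. Entries with
disjoint index sets are independent, so
\[
\E\tr\bm W=n\tau,\quad \Var\tr\bm W\lesssim n\tau^2,\quad
\E\|\bm W\|_F^2\lesssim n\tau,\quad
\Var\|\bm W\|_F^2\lesssim n\tau^4+\frac{n^3\tau^2}{d^2}\lesssim n\tau^2 .
\]
Thus there is a constant $T$ such that, with probability $1-O(1/n)$,
\[
\tr\bm W\ge n\tau/2\qquad\text{and}\qquad\|\bm W\|_F^2\le Tn\tau/4 .
\]
Let $w_1\ge\dots\ge w_n\ge0$ be the eigenvalues of $\bm W$. Those above $T$
sum to at most $\|\bm W\|_F^2/T\le n\tau/4$. So if $j$ is the first index with
$w_j\le T$, then $\sum_{i>j}w_i\ge n\tau/4-T$. The matrix $\tX-\beta\bm W$ is
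positive semidefinite of rank at most one. By interlacing,
$\beta w_i\le\lambda_i(\tX)\le\beta w_{i-1}\le\beta T$ for $i>j$. Therefore
\begin{equation}\label{eq:V1low}
\V_1\ge\frac{\sigma^2\beta}d\sum_{i>j}\frac{\beta w_i}{(b+\beta T)^2}
\gtrsim\frac{\sigma^2\beta^2}{(1+b)^2}\Big(\tau-\frac{4T}n\Big)_+ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:V1low} and $1/n\lesssim d^{-2\theta}$, the middle term of
\eqref{eq:Vup} is $O(\V_1+\V_2)$. Adding the bias bound proves
\eqref{eq:main}. It remains to delete $\sigma^2/n$ in the three cases.

In case (a), $1/n\le n^{-2\vartheta r}$.

In case (b), we may assume $\vartheta>1/2$, since otherwise (a) applies. Then
$(1+b)^2\lesssim n$. As $\beta$ and $\tau$ are bounded above, both are
$\gtrsim1$, and \eqref{eq:V1low} gives $\V_1\gtrsim\sigma^2/n$ for large $d$.

In case (c), $\bar k_i=\E_{\bm x}\Delta(\bm x,\bm x_i)$, so
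$\E|\bar{\bm k}|^2\le n\|\Delta\|_2^2\lesssim1/d$. With probability
$1-O(d^{2\theta-1})$ we have $|\bar{\bm k}|^2\le d^{-2\theta}$, and then the
first term of \eqref{eq:split} is $O(\V_2)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:interp}}\label{app:interp}

It suffices to show that $\lambda_{\min}(\bm K)\gtrsim1$ with probability
$1-O(1/d)$, because \eqref{eq:G} then holds for all $\lambda\ge0$. We reduce to
a Hadamard power of $\bm W$, a familiar device (see, e.g., \cite{OS20}), and
then bound the trace of a fourth power, as in \cite{EK10}.

By Schoenberg's theorems \cite{Sch42,Sch38}, the hypothesis on $h$ implies that
$h(t)=\sum_{j\ge0}a_jt^j$ with $a_j\ge0$ in the inner-product case, and that
$h(t)=\int_{[0,\infty)}e^{-tv}\,d\pi(v)$ for a finite positive measure $\pi$ in
the radial case. Correspondingly,
\[
\gamma=\sum_{j\ge2}a_j\tau^j\qquad\text{or}\qquad
\gamma=\int\big(1-(1+2\tau v)e^{-2\tau v}\big)\,d\pi(v).
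\]
Both expressions tend to zero with $\tau$, so $\gamma\gtrsim1$ forces
$\tau\gtrsim1$. It also forces $a_j>0$ for some fixed $j\ge2$, or
$\pi((0,\infty))>0$, respectively.

Let $\ell:=\lambda_{\min}(\bm W\odot\bm W)$, and suppose that all $W_{ii}$ lie
in $[\tau/2,2\tau]$. In the radial case, write
$K_{il}=\int e^{-vW_{ii}}e^{2vW_{il}}e^{-vW_{ll}}\,d\pi(v)$ and expand the
middle factor. In either case the Schur product theorem lets us keep one term
of the series, which gives
\[
\bm K\succeq a_j\bm W^{\odot j}\succeq a_j(\tau/2)^{j-2}\ell\,\bm I
\qquad\text{or}\qquad
\bm K\succeq\Big(\int2v^2e^{-4\tau v}\,d\pi(v)\Big)\ell\,\bm I .
\]

It remains to control the $W_{ii}$ and to show $\ell\gtrsim1$. Decompose
$\bm x_i\bm x_i^\top/d=\bm Z_i+c_i\Sg/\|\Sg\|_F$, with $\bm Z_i$ orthogonal to
$\Sg$ in the Frobenius inner product. Then
$W_{il}^2=\langle\bm Z_i,\bm Z_l\rangle+c_ic_l$. Hence
\[
\ell\ge\min_i\,(W_{ii}^2-c_i^2)-\|\bm O\|_{\op},
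\]
where $\bm O$ is the off-diagonal part of the Gram matrix of the $\bm Z_i$. By
\eqref{eq:quad}, both $W_{ii}-\tau$ and
$c_i=\bm x_i^\top\Sg\bm x_i/(d\|\Sg\|_F)$ have $L^4$ norm $O(d^{-1/2})$. By a
union bound, with probability $1-O(1/d)$ we have $W_{ii}\in[\tau/2,2\tau]$ and
$c_i^2\le\tau^2/8$ for all $i$.

For a fixed matrix $\bm M$ with projection $\bm M'$ orthogonal to $\Sg$, the
quadratic form $\langle\bm Z_1,\bm M\rangle=\bm x_1^\top\bm M'\bm x_1/d$ is
centered. By \eqref{eq:quad}, its $L^4$ norm is $O(\|\bm M\|_F/d)$. It follows
that $\E O_{12}^4\lesssim d^{-4}\E W_{22}^4\lesssim d^{-4}$, and that
$\Gamma:=\E[\bm Z_1\otimes\bm Z_1]$ has norm $O(d^{-2})$. In the expansion of
$\E\tr\bm O^4$, each term with four distinct indices equals
$\tr\Gamma^4\le d^2\|\Gamma\|_{\op}^4\lesssim d^{-6}$. Each of the other
$O(n^3)$ terms is at most $\E O_{12}^4$, by H\"older's inequality. So
$\E\tr\bm O^4\lesssim1/d$. With probability $1-O(1/d)$ we therefore have
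$\|\bm O\|_{\op}\le\tau^2/16$, and hence $\ell\ge\tau^2/16$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

(i) By \eqref{eq:Delta},
$\E|\bar{\bm k}-h(s_0)\bm1|^2\le n\|k-h(s_0)\|_2^2\lesssim1$. So
$|\bar{\bm k}|^2\gtrsim n$ with probability $1-O(1/n)$. Since equality holds in
\eqref{eq:BV} and $\|\bm K+n\lambda\bm I\|_{\op}\le n(\kappa^2+1)$, we get
$\V\ge\sigma^2|\bm G\bar{\bm k}|^2\gtrsim\sigma^2/n$.

\smallskip\noindent
(ii) Fix $m>0$ and $\zeta\in(0,1]$. Take $n=d$, $\bm t$ uniform on
$\{\pm1\}^d$, and $\Sg=\tau\bm I$ with $\tau=d^{-\zeta}$. Let $\mathcal X$ be
the support of $\bm x$, and use the inner-product kernel with $h(t)=(1+t)^2$.
Take $f_\rho=0$, $r=1$ and $\bar c=1$. Then $\alpha\ge1$, $\beta=2$ and
$\gamma=\tau^2$, and we may take $\kappa=2$. We have
\[
k(\bm x,\bm x')=1+\frac{\tau^2}d+\frac{2\tau}d\sum_it_it_i'
+\frac{2\tau^2}{d^2}\sum_{i<j}t_it_jt_i't_j' .
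\]
So the non-zero eigenvalues of $L_K$ are $1+\tau^2/d$, $2\tau/d$ and
$2\tau^2/d^2$, with multiplicities $1$, $d$ and $\binom d2$. For
$\eta:=1/(1+\zeta)<1$, their $\eta$-th powers sum to at most $2+2+1$. Since
$x/(1+x)\le x^\eta$ for $x\ge0$, condition \eqref{eq:cap} holds with $Q^2=5$.

The largest eigenvalue of $\tX$ is at least $\alpha n\ge n$, so the others sum
to at most $\tr\tX-\alpha n=2n\tau$. As $b\ge n^{1-\vartheta}$,
\[
\V_1\le\frac{2\sigma^2}n\Big(\frac1n+\frac{2n\tau}{b^2}\Big)
\lesssim n^{-2}+n^{2\vartheta-2-\zeta},\qquad
\V_2\lesssim n^{2\vartheta-2-(4\theta-1)}\log^{2+4\varepsilon}n .
\]
Choose $\vartheta\in(\frac12,\frac1{1+\eta}]$ with
$2\vartheta-1<\min\{\zeta,4\theta-1\}$. This is possible because
$4\theta-1=m/(8+m)>0$. For fixed $\delta$, the right-hand side of
\eqref{eq:LLS} is then $o(1/n)$. By (i), the left-hand side is $\gtrsim1/n$
with probability tending to one. \qed

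\end{document}
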